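# Estimating All Covariances of $p$ Jointly Normal Genes Takes, to First Order, No More Arrays than Estimating Their Variances

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Van der Laan and Bryan (2001) obtained a sample size for uniform estimation of a gene covariance matrix by summing error probabilities over all pairs of genes. We determine how far this calculation can be improved for multivariate normal data. For every covariance matrix, a sample of size
$$(1+o(1))\,\frac{2\log(p/\delta)}{\epsilon-\log(1+\epsilon)}$$
puts every sample covariance within $\epsilon\sigma_i\sigma_j$ of its target with probability at least $1-\delta$. Here $p/\delta\to\infty$, $\delta\le1/2$ and $\epsilon$ is bounded. For fixed $\delta$ this is half of what the union bound requires. It is exact, because the sample variances of $p$ independent genes already need as many arrays. When $\epsilon\to0$, no estimator needs fewer. A bounded non-normal example shows that the saving is unavailable under variance bounds alone. The proof uses synchronization of overlaps from spin glass theory. It proceeds by compactness, so the $o(1)$ term is not explicit.

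*Some key words:* Gene expression, minimax lower bound, parametric bootstrap, sample size, Wishart matrix.

## 1. INTRODUCTION

### 1.1. *Sample size context*

Let $\mathbf Y_1,\dots,\mathbf Y_n$ be i.i.d. expression profiles of $p$ genes, with covariance matrix $\Sigma$ and variances $\sigma_j^2>0$. Let $\widehat\Sigma$ be the sample covariance matrix with divisor $m=n-1$, and put
$$D=\max_{i,j}\frac{|\widehat\Sigma_{ij}-\Sigma_{ij}|}{\sigma_i\sigma_j},\qquad \Lambda(\epsilon)=\frac{\epsilon-\log(1+\epsilon)}2 .$$

Van der Laan and Bryan (2001) control estimated gene subsets through uniform errors of this kind. Their Theorem 3.2 charges $\log p$ for the means and $\log p^2$ for the covariances, and they support its sharpness by considering independent genes. They work with truncated data and offer the normal model as an alternative. In that model their argument, with the Chernoff bound for each entry, gives
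$$P(D\ge\epsilon)\le p(p+1)\,e^{-m\Lambda(\epsilon)}.\tag{1}$$

The union bound over pairs has remained the standard tool (Bickel and Levina, 2008; Ravikumar et al., 2011), and we know of no better leading constant valid for all $\Sigma$. Exact asymptotics are available for special structures. Jiang (2004), Cai and Jiang (2011) and Dong et al. (2026) treat independent or banded variables. Fan and Jiang (2019) and Heiny et al. (2026) treat equicorrelated ones. For arbitrary dependence, Gaussian approximation (Chernozhukov et al., 2026) compares a maximum with a Gaussian maximum, whose worst-case size still has to be found. Han (2022) obtains exact constants for the spectral norm.

### 1.2. *Overview of the results*

For normal means, independence is the least favourable case (Šidák, 1967). For covariances there is a reason to expect otherwise. A product of two standard normal variables with correlation $\rho$ has variance $1+\rho^2$, so dependence can make almost every entry noisier. When $p\to\infty$ and $n/\log p\to\infty$, independent genes have $D\sim2\sqrt{\log p/n}$. Under a common correlation $\rho>0$, the expected number of entries above that level is $p^{2\rho^2/(1+\rho^2)+o(1)}$.

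We show that for normal data these additional exceedances always cluster. For every $\Sigma$, the factor $p(p+1)$ in (1) can be replaced by a constant times $p$, with an arbitrarily small relative loss in the exponent. The bound holds for all $n$, $p$ and $\epsilon$, so it also covers $n$ of order $\log p$. Matching lower bounds then identify the sample size.

The method is to bound the expected *square root* of an exponential sum over pairs. The square root turns $p^2$ into $p$. The difficulty is to show that this moment grows with $n$ no faster than it does for a single variance.

### 1.3. *Role of the normal model*

Section 4.1 gives bounded data for which the cost $\log p^2$ is real. Samples drawn by the normal parametric bootstrap, on the other hand, are exactly normal given the data. Our upper bound therefore always applies to them, and it shows that the bootstrap band fails in that example.

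### 1.4. *Organization of the paper*

Section 2 introduces the exponential sum and states the results that we borrow. Section 3 contains the theorems and their proofs. Section 4 gives two examples, and section 5 discusses limitations.

## 2. THE PAIR SUM AND OVERLAP ARRAYS

### 2.1. *The pair sum*

For $0<\theta<1$ and $|y|\le1$ let
$$\psi(y)=\psi_\theta(y)=-\log(1-\theta y)-\theta y,\qquad \psi'(y)=\frac{\theta^2y}{1-\theta y}.$$
The function $\psi$ is convex, $\psi(0)=0$, and $0\le\psi(-y)\le\psi(y)$ for $y\ge0$.

A *configuration* consists of finitely many unit vectors $u_i,v_j$ in some $\mathbb R^d$, probability vectors $(a_i)$ and $(b_j)$, and a nonempty set $\mathcal E$ of pairs $e=(i,j)$. Let $x,x_1,x_2,\dots$ be independent $N(0,I_d)$ vectors. Define
$$\rho_e=u_i\cdot v_j,\qquad \xi_e(x)=(u_i\cdot x)(v_j\cdot x)-\rho_e,\qquad W_e(x)=e^{\theta\xi_e(x)-\psi(1)},$$
$$Z_m=\sum_{e=(i,j)\in\mathcal E}a_ib_j\prod_{k\le m}W_e(x_k).$$
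Diagonalizing the quadratic form $\xi_e$ and using convexity gives
$$2\log E\sqrt{W_e(x)}=\psi\Big(\frac{1+\rho_e}2\Big)+\psi\Big(-\frac{1-\rho_e}2\Big)-\psi(1)\le0.\tag{2}$$

We will use the following expansion twice. Let $\langle\cdot\rangle$ average over independent draws $e,e'$ from a fixed distribution on $\mathcal E$. Let $(V_e)$ be centered random variables with $Ee^{c_0|V_e|}\le2$ for some $c_0>0$. Then for $|\tau|\le c_0/8$,
$$E\sqrt{\langle e^{\tau V_e}\rangle}=1+\frac{\tau^2}4\Big\langle EV_e^2-\frac12EV_eV_{e'}\Big\rangle+O(|\tau|^3),\tag{3}$$
with a constant depending only on $c_0$. Indeed, by the inequalities of Hölder and Jensen, the third derivative of the square root is at most a constant times
$$\langle|V|^3e^{\tau V}\rangle\langle e^{\tau V}\rangle^{-1/2}\le\langle|V|^3e^{|\tau V|}\rangle\langle e^{|\tau V|/2}\rangle$$
in absolute value. The right side has bounded expectation by the Cauchy–Schwarz inequality.

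### 2.2. *Overlap arrays*

Write $\preceq$ for the positive semidefinite order. An *overlap array* is a random array $R=(R_{ll'})_{l,l'\ge1}$ of $2\times2$ blocks with three properties. It is symmetric and positive semidefinite as a whole. Its law is invariant under finite permutations of the indices. Its diagonal blocks all equal a fixed correlation matrix $Q$.

Consider the functions $A\mapsto\lambda^TA'\lambda/4$ of a block $A$, where $A'$ is an entrywise positive integer power of $A$ and $\lambda\in[-1,1]^2$ is rational. Let $\kappa_1,\kappa_2,\dots$ enumerate their nonempty finite products. Each such $\kappa$ has $\kappa(0)=0$, and $|\kappa|\le1$ on blocks with entries in $[-1,1]$. By the Schur product theorem, $\kappa$ maps positive semidefinite block arrays to positive semidefinite scalar arrays.

We say that $R$ satisfies GG$(\alpha)$ if
$$(k-\alpha)E[f\kappa(R_{1,k+1})]=(1-\alpha)Ef\;E\kappa(R_{12})+\sum_{l=2}^kE[f\kappa(R_{1l})]\tag{4}$$
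for all these $\kappa$, all $k\ge1$ and all bounded measurable functions $f$ of $(R_{ll'})_{l,l'\le k}$. By polynomial approximation, GG$(0)$ gives the matrix form of the identities of Ghirlanda and Guerra (1998) used by Panchenko (2018b, equation (88)).

Given $R$, let $y_1,y_2,\dots\in\mathbb R^2$ be centered and jointly normal with covariance blocks $R_{ll'}$. For continuous $w:\mathbb R^2\to[1/M,M]$ put
$$\bar w(R)=\lim_{k\to\infty}k^{-1}\sum_{l\le k}w(y_l).$$
By de Finetti's theorem the limit exists, and the $k$th average is within $M/\sqrt k$ of it in $L^2$. Hence the law of $\bar w(R)$ is continuous under convergence of the finite-dimensional distributions of $R$. This remark does not require constant diagonal blocks.

We use three published facts. In the first two, $R$ is an overlap array satisfying GG$(0)$.

**(F1) Synchronization** (Panchenko, 2018a, Theorem 3; 2018b, Theorem 4). There is a Lipschitz map $\Phi$ from $[0,\infty)$ to the symmetric positive semidefinite matrices, nondecreasing for $\preceq$, such that $R_{ll'}=\Phi(\operatorname{tr}R_{ll'})$ almost surely for $l\ne l'$.

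**(F2) Approximation** (Panchenko, 2013, Theorems 2.13 and 2.17). The array $(\operatorname{tr}R_{ll'})_{l\neq l'}$ is the limit in law of the overlap arrays of any finite Ruelle probability cascades whose single-overlap laws converge weakly to the law of $\operatorname{tr}R_{12}$.

**(F3) Cascade recursion** (Panchenko, 2013, Theorem 2.9). Let
$$0=\zeta_0<\dots<\zeta_{K+1}=1,\qquad 0=Q_0\preceq\dots\preceq Q_{K+1}=Q.$$
Consider the cascade array with diagonal blocks $Q$ in which two indices meet at level $c\le K$ with probability $\zeta_{c+1}-\zeta_c$, and then have block $Q_c$. For this array $E\log\bar w=X_0(0)$, where
$$X_{K+1}=\log w,\qquad X_{c-1}(y)=\zeta_c^{-1}\log Ee^{\zeta_cX_c(y+z_c)},\qquad z_c\sim N(0,Q_c-Q_{c-1}).\tag{5}$$
The one-level case of the same theorem gives $E\log\sum_\nu\pi_\nu U_\nu=2\log E\sqrt{U_1}$. Here $(\pi_\nu)$ are Poisson–Dirichlet weights with parameter $1/2$, and the $U_\nu\in[1/M,M]$ are i.i.d. and independent of the weights.

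## 3. ASYMPTOTIC THEORY

In this section the data are multivariate normal, and $\Sigma$ may be singular.

**THEOREM 3.1 (TAIL BOUND).** *For every $\eta\in(0,1)$ there is a finite constant $C_\eta$ such that, for all $n\ge2$, $p\ge1$, $\epsilon>0$ and $\Sigma$,*
$$P(D\ge\epsilon)\le C_\eta\,p\,\exp\{-(1-\eta)(n-1)\Lambda(\epsilon)\}.$$

**THEOREM 3.2 (EXACT SAMPLE SIZE).** *Let $n^*(p,\epsilon,\delta)$ be the least $n_0\ge2$ such that $\sup_\Sigma P(D\ge\epsilon)\le\delta$ for all $n\ge n_0$. If $p/\delta\to\infty$, $\delta\le1/2$ and $\epsilon$ stays bounded, then*
$$n^*(p,\epsilon,\delta)=(1+o(1))\frac{\log(p/\delta)}{\Lambda(\epsilon)}.$$
*The same formula holds if only the diagonal entries and only $\Sigma=I$ are considered.*

**THEOREM 3.3 (LOWER BOUND FOR ALL ESTIMATORS).** *Let $p/\delta\to\infty$, $\delta\le1/2$ and $\epsilon\to0$. Suppose that estimators $T_j$ based on $n$ arrays satisfy $P(\max_j|T_j/\sigma_j^2-1|\ge\epsilon)\le\delta$ for every centered normal law with diagonal $\Sigma$. Then*
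$$n\ge(4-o(1))\frac{\log(p/\delta)}{\epsilon^2}=(1-o(1))\,n^*(p,\epsilon,\delta).$$

In particular, if $p\to\infty$ and $n/\log p\to\infty$, then uniformly in $\Sigma$,
$$D\le(2+o_P(1))\sqrt{\log p/n}.\tag{6}$$
The union bound (1) gives $\sqrt8$ in place of $2$.

The standardized sample means all have error below $\epsilon$ except with probability $2pe^{-n\epsilon^2/2}$, and $\Lambda(\epsilon)\le\epsilon^2/4$. So, under the conditions of Theorem 3.2, $(1+o(1))n^*$ arrays recover with probability at least $1-\delta$ any target subset that is unchanged by standardized errors below $\epsilon$ in the means and covariances.

Theorem 3.1 rests on the following proposition.

**PROPOSITION 3.4 (GROWTH OF THE PAIR SUM).** *For $\theta\in(0,1)$ and $\eta>0$ there is a finite $C(\theta,\eta)$ such that $E\sqrt{Z_m}\le C(\theta,\eta)e^{\eta m}$ for all $m$ and all configurations.*

We first prove an inequality for overlap arrays. We then show that a failure of the proposition would produce an array that violates it.

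### 3.1. *An inequality for overlap arrays*

For $|\rho|\le1$ let $w(y,y')=\exp\{\theta(yy'-\rho)-\psi(1)\}$. For $M>1$ let $w_M$ be $w$ clipped to $[1/M,M]$.

**LEMMA 3.5.** *Let $R$ be an overlap array whose diagonal block $Q$ has off-diagonal entry $\rho$. If $R$ satisfies GG$(1/2)$ and $Q-\frac12ER_{12}\preceq I$, then*
$$E\sqrt{\bar w_M(R)}\le1+M^{-1/2}.$$

*Proof. Step 1: passing to GG$(0)$.* Give the indices $l$ labels drawn independently from Poisson–Dirichlet$(1/2)$ weights. Define $R^\circ$ by placing an independent copy of $R$ on each class of equal labels, with zero blocks between classes.

Given the induced partition $\Pi$ of $\{1,\dots,k\}$, index $k+1$ joins the class of index $1$ with probability $(k_1-1/2)/k$, where $k_1$ is the size of that class (Pitman, 2006, chapter 3). Applying (4) within this class, conditionally on the other copies, gives
$$kE[f\kappa(R^\circ_{1,k+1})\mid\Pi]=\tfrac12E[f\mid\Pi]\,E\kappa(R_{12})+\sum_{l=2}^kE[f\kappa(R^\circ_{1l})\mid\Pi].$$
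Since $E\kappa(R_{12}^\circ)=\frac12E\kappa(R_{12})$, the array $R^\circ$ satisfies GG$(0)$. By construction and the last part of (F3),
$$P(R^\circ_{12}=0)\ge\tfrac12,\qquad Q-ER^\circ_{12}\preceq I,\qquad E\log\bar w_M(R^\circ)=2\log E\sqrt{\bar w_M(R)}.$$

*Step 2: passing to a cascade.* Apply (F1) to $R^\circ$. The atom at zero gives $\Phi(0)=0$. Positive semidefiniteness of the array gives $\Phi(q)\preceq Q$ on the support of $\operatorname{tr}R^\circ_{12}$.

Round this trace upward to finite subsets of its support that contain $0$, with rounding error tending to zero. By (F2), the corresponding cascades with blocks $Q_c=\Phi(q_c)$ converge in law to $R^\circ$. Each has $\zeta_1\ge1/2$. Put
$$\chi_c=\sum_{c'>c}\zeta_{c'}(Q_{c'}-Q_{c'-1}).$$
Then $\chi_0$ is $Q$ minus the mean off-diagonal block. Rounding upward only increases that mean, so
$$0=\chi_{K+1}\preceq\dots\preceq\chi_0\preceq I.$$

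By (5), $\exp\{X_0(0)/2\}$ is an iterated $L^{2\zeta_c}$ norm of the square root of the terminal function, and every $2\zeta_c\geq1$. Also $\sqrt{w_M}\le\sqrt w+M^{-1/2}$. By the triangle inequality, it suffices to prove $X_0(0)\le0$ when (5) starts from the unclipped $w$.

*Step 3: evaluating the recursion.* Let $B=\theta\begin{pmatrix}0&1\\1&0\end{pmatrix}$. For $0\preceq\chi\preceq I$, the eigenvalues of $B\chi/\theta$ are $\chi_{12}\pm\sqrt{\chi_{11}\chi_{22}}$, and they lie in $[-1,1]$. Define $A(\chi)=(B^{-1}-\chi)^{-1}$ and
$$\ell(\chi)=-\tfrac12\{\log\det(I-B\chi)+\operatorname{tr}B\chi\}=\tfrac12\sum_\pm\psi\big(\chi_{12}\pm\sqrt{\chi_{11}\chi_{22}}\big).$$

Gaussian integration shows inductively that $X_c(y)$ equals $\frac12y^TA(\chi_c)y$ plus a constant. In passing from $c$ to $c-1$ the constant increases by
$$\frac1{2\zeta_c}\log\frac{\det(I-B\chi_c)}{\det(I-B\chi_{c-1})}.$$
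Each integral converges because $\det(I-B\chi)$ stays positive on the segment from $\chi_c$ to $\chi_{c-1}$. Now $\theta\rho=\frac12\operatorname{tr}BQ$ and $Q=\sum_c(\chi_{c-1}-\chi_c)/\zeta_c$. Therefore
$$X_0(0)+\psi(1)=\sum_{c=1}^{K+1}\frac{\ell(\chi_{c-1})-\ell(\chi_c)}{\zeta_c}=2\ell(\chi_0)-\sum_{c=0}^K\gamma_c\ell(\chi_c),$$
where $\gamma_0=2-1/\zeta_1$ and $\gamma_c=1/\zeta_c-1/\zeta_{c+1}$ for $c\geq1$. These weights are nonnegative and sum to one. The same summation by parts gives
$$H:=\sum_{c=0}^K\gamma_c\chi_c=2\chi_0-Q.$$

The second derivative of $\ell$ in a direction $\Delta\succeq0$ is $\frac12\operatorname{tr}\{(\Delta^{1/2}A(\chi)\Delta^{1/2})^2\}\ge0$. The $\chi_c$ form a chain, so every weighted mean of $\chi_0,\dots,\chi_c$ dominates $\chi_{c+1}$. We can thus merge the points one at a time, using convexity only in such directions. This gives $\sum_c\gamma_c\ell(\chi_c)\ge\ell(H)$. Writing $\chi=\chi_0$, it remains to show that
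$$2\ell(\chi)-\ell(H)\le\psi(1).\tag{7}$$

*Step 4: a scalar inequality.* Put $y_\pm=\sqrt{\chi_{11}\chi_{22}}\pm\chi_{12}\in[0,1]$ and $y_0=\sqrt{H_{11}H_{22}}$. Then $2\ell(\chi)=\psi(y_+)+\psi(-y_-)$. Since $I-\chi\succeq0$,
$$y_+^2+y_-^2\le2\chi_{11}\chi_{22}+2(1-\chi_{11})(1-\chi_{22})=1+(2\chi_{11}-1)(2\chi_{22}-1)=1+y_0^2.$$
Since $y_0+H_{12}\ge0$, the properties of $\psi$ give
$$\ell(H)\ge\tfrac12\{\psi(-y_0-H_{12})+\psi(-y_0+H_{12})\}\ge\psi(-y_0).$$
Finally, the formula for $\psi'$ gives
$$\psi(-y_-)-\psi(-y_0)\le\tfrac{\theta^2}2\max(y_-^2-y_0^2,0)\le\tfrac{\theta^2}2(1-y_+^2)\le\psi(1)-\psi(y_+).$$
These inequalities prove (7). $\square$

### 3.2. *Proof of Proposition 3.4*

Let $N_t$ be an independent Poisson variable with mean $t$, and put $F(t)=E\sqrt{Z_{N_t}}$. We have $E\sqrt{Z_m}\le F(m)/P(N_m=m)\le C\sqrt m\,F(m)$ for $m\ge1$. Since $\eta$ is arbitrary, it suffices to bound $e^{-\eta t}F(t)$ over all $t$ and all configurations. Suppose that this supremum is infinite.

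Split $\mathcal E$ according to the value of $\rho_e$ and use subadditivity of the square root. Repeated bisection yields $\rho\in[-1,1]$ such that, for every integer $r\geq1$, the supremum is still infinite over configurations with all $|\rho_e-\rho|\le1/r$. For each $r$, choose such a configuration with $\log F(t)-\eta t>2r^3$ for some $t$.

*Step 1: a maximization.* For $e=(i,j)$ and $e'=(i',j')$ put
$$R(e,e')=\begin{pmatrix}u_i\cdot u_{i'}&u_i\cdot v_{j'}\\v_j\cdot u_{i'}&v_j\cdot v_{j'}\end{pmatrix}.$$
Let $h_1,\dots,h_r$ be centered normal vectors indexed by $\mathcal E$, independent of each other and of everything else, where $h_\nu$ has covariance $\kappa_\nu(R(e,e'))$. Define
$$Z=\sum_{e\in\mathcal E}a_ib_j\,e^{\sum_\nu s_\nu h_\nu(e)}\prod_{k\le N_t}W_e(x_k),\qquad J=\log E\sqrt Z-\eta t-\sum_{\nu\le r}(s_\nu-r)^2.$$
Maximize $J$ jointly over $t\ge0$, $s\in\mathbb R^r$ and the probability vectors $a,b$. By (2), $E\sqrt Z\le|\mathcal E|e^{|s|^2/8}$, so the maximum is attained.

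At $t=0$ we have $E\sqrt Z\le\sqrt{EZ}\le e^{|s|^2/4}$, and hence $J\le r^3/3$. Our original choice, with $s=0$, has $J>r^3$. Thus $t>0$ at a maximizer.

Fix a maximizer. Write $E'U=E[U\sqrt Z]/E\sqrt Z$. Let $\langle\cdot\rangle$ average over independent pairs $e_1,e_2,\dots$ drawn with probabilities proportional to the terms of $Z$, and put $R_{ll'}=R(e_l,e_{l'})$. Along a subsequence of $r$, the law of this array under $E'\langle\cdot\rangle$ converges to that of an overlap array $R^\infty$. Its diagonal block $Q$ has off-diagonal entry $\rho$.

*Step 2: optimality in $t$.* Differentiating the Poisson weights gives
$$E'E_x\sqrt{\langle W_e(x)\rangle}=1+\eta,\tag{8}$$
where $E_x$ integrates over the fresh vector $x$.

*Step 3: optimality in $a$ and $b$.* For positive numbers $f_i,g_j$, compare $a,b$ with the probability vectors proportional to $a_if_i$ and $b_jg_j$. This gives
$$E'\sqrt{\langle f_ig_j\rangle}\le\Big(\sum_ia_if_i\sum_jb_jg_j\Big)^{1/2}.$$
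Apply this for each fixed $x$ and then use the Cauchy–Schwarz inequality. For positive functions $f,g$ and $G\sim N(0,1)$ we obtain
$$E'E_x\sqrt{\langle f(u_i\cdot x)g(v_j\cdot x)\rangle}\le\sqrt{Ef(G)\,Eg(G)}.\tag{9}$$

Take $f(y)=e^{\tau\lambda_1y}$ and $g(y)=e^{\tau\lambda_2y}$, so that the right side is $e^{\tau^2|\lambda|^2/4}$. Letting $\tau\to0$ and using (3) gives $\lambda^TE'\langle R_{11}-\frac12R_{12}\rangle\lambda\le|\lambda|^2$. Hence
$$Q-\tfrac12ER^\infty_{12}\preceq I.$$

*Step 4: optimality in $s$.* Fix $\nu\le r$ and drop it from the notation. For a bounded continuous function $f$ of $(R_{ll'})_{l,l'\le k}$, Gaussian integration by parts gives
$$E'\langle h(e_1)f\rangle=s\,E'\Big\langle f\Big\{\sum_{l=1}^k\kappa(R_{1l})-(k-\tfrac12)\kappa(R_{1,k+1})\Big\}\Big\rangle.\tag{10}$$
The coefficient $k-\frac12$ comes from the factor $Z^{1/2-k}$. The first-order condition is therefore
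$$2(s-r)=\tfrac12E'\langle h\rangle=\tfrac s2E'\langle\kappa(R_{11})-\tfrac12\kappa(R_{12})\rangle.$$
The last expectation lies in $[0,1]$, so $s\ge r$. The second-order condition is
$$\tfrac12E'\{\langle h^2\rangle-\langle h\rangle^2\}+\tfrac14\operatorname{Var}'\langle h\rangle\le2.$$
Thus $h(e_1)$ has variance at most $8$ under $E'\langle\cdot\rangle$, and
$$|E'\langle h(e_1)f\rangle-E'\langle h\rangle\,E'\langle f\rangle|\le\sqrt8\,\|f\|_\infty.$$
Substitute (10) in both terms, divide by $s$, and let $r\to\infty$. The terms containing $\kappa(R_{11})$ cancel because $R_{11}\to Q$ uniformly. What remains is (4) with $\alpha=1/2$, first for continuous $f$ and hence for bounded measurable $f$. So $R^\infty$ satisfies the hypotheses of Lemma 3.5.

*Step 5: the contradiction.* Choose $\beta\in(0,1)$ with $\theta'=(1+\beta)\theta<1$. We have $W_e(x)\le e^{1/r}w(u_i\cdot x,v_j\cdot x)$, and
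$$w\le w_M+M^{-\beta}w^{1+\beta},\qquad w(y,y')^{1+\beta}\le e^2\,e^{\theta'y^2/2}\,e^{\theta'y'^2/2}.$$
Apply (9) with $f(y)=g(y)=e^{\theta'y^2/2}$. Together with (8), this gives
$$1+\eta\le e^{1/r}\Big\{E'E_x\sqrt{\langle w_M(u_i\cdot x,v_j\cdot x)\rangle}+e\,M^{-\beta/2}(1-\theta')^{-1/2}\Big\}.$$
By the law of large numbers, the bracket under the square root is $\bar w_M(R)$. Let $r\to\infty$ along the subsequence, apply Lemma 3.5, and then let $M\to\infty$. We obtain $1+\eta\le1$, a contradiction. $\square$

Two devices in this proof are borrowed. Mourrat (2021, 2023) forces the Ghirlanda–Guerra identities at an extremal point by a quadratic penalty, and he uses synchronization to overcome the nonconvexity of bipartite models. A Poisson number of factors is familiar from Franz and Leone (2003). The step specific to our problem is the maximization over the gene weights $a,b$, which yields (9).

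### 3.3. *Proof of Theorem 3.1*

Choose unit vectors $u_1,\dots,u_p$ whose Gram matrix is the correlation matrix. Let the $v_j$ be the $2p$ vectors $\pm u_1,\dots,\pm u_p$, and let $\langle\cdot\rangle_0$ be the uniform average over all $2p^2$ pairs. Put $S_e=\sum_{k\le m}\xi_e(x_k)$. By the Wishart representation, $mD$ has the law of $\max_eS_e$. For $\tau>0$, Markov's inequality gives
$$P(D\ge\epsilon)\le\sqrt2\,p\,e^{-\tau m\epsilon/2}\,E\sqrt{\langle e^{\tau S_e}\rangle_0}.\tag{11}$$

*Small $\epsilon$.* We use Lindeberg replacement. In this paragraph $C$ denotes absolute constants. Fix a small $\theta$, and put $L=\lceil\theta^2/\epsilon^2\rceil$ and $\tau=\theta/\sqrt L$. Divide the $m$ observations into $k=\lfloor m/L\rfloor$ blocks of length $L$ and one incomplete block.

The vector $L^{-1/2}\sum_{\text{block}}\xi_e$ of a complete block has the same mean and covariance as $(\xi_e(x))$. Both satisfy the exponential moment condition of (3) with an absolute $c_0$, and so does the vector of the incomplete block.

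By Jensen's inequality, dropping the incomplete block costs a factor of at most $\sqrt2$. Next replace the complete blocks one at a time by single observations, applying (3) conditionally on all the others. Each replacement costs a factor of at most $e^{C\theta^3}$.

Now use Proposition 3.4 with $\theta^3$ in place of $\eta$. Since $\psi_\theta(1)=\theta^2/2+O(\theta^3)$ and $k\theta^2\le m\tau^2$,
$$E\sqrt{\langle e^{\tau S_e}\rangle_0}\le C(\theta)\exp\{m\tau^2(\tfrac14+C\theta)\}.$$
As $\epsilon\to0$ we have $\tau/\epsilon\to1$ and $\Lambda(\epsilon)\sim\epsilon^2/4$. Hence
$$\frac{\tau\epsilon/2-\tau^2(1/4+C\theta)}{\Lambda(\epsilon)}\to1-4C\theta.$$
Choose $\theta$ with $4C\theta<\eta$. Then (11) proves the theorem for all $\epsilon$ below some $\epsilon_0(\eta)>0$.

*The range $\epsilon\ge\epsilon_0$.* Take $\tau=\theta\in(0,1)$ in (11). For every $\eta'>0$, Proposition 3.4 gives
$$P(D\ge\epsilon)\le\sqrt2\,C(\theta,\eta')\,p\exp\Big\{-m\Big(\frac{\theta\epsilon-\psi_\theta(1)}2-\eta'\Big)\Big\}.$$
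The ratio $\{\theta\epsilon-\psi_\theta(1)\}/\{2\Lambda(\epsilon)\}$ equals $1$ when $\theta=\epsilon/(1+\epsilon)$. For fixed $\theta$ it is continuous in $\epsilon$ and tends to $\theta$ as $\epsilon\to\infty$. By compactness of $[\epsilon_0,\infty]$, finitely many values of $\theta$ suffice to make it exceed $1-\eta/2$ for every $\epsilon\ge\epsilon_0$. Taking $\eta'=\eta\Lambda(\epsilon_0)/2$ completes the proof. $\square$

### 3.4. *Proofs of Theorems 3.2 and 3.3*

The upper bound in Theorem 3.2 follows from Theorem 3.1, since $\eta$ is arbitrary and $\log(p/\delta)\to\infty$.

For the lower bounds, let $U_k$ be a chi-squared variable with $k$ degrees of freedom, divided by $k$. Its density at $1+y$ is $c_k(1+y)^{-1}e^{-k\Lambda(y)}$, where $c_k\ge c\sqrt k$ by Stirling's formula. Also $|\Lambda'(y)|\le2|y|$ for $y\ge-3/4$. Integrating over an interval of length $1/(4\sqrt k)$ gives
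$$P\{\pm(U_k-1)\ge\epsilon\}\ge c\exp\{-k\Lambda(\pm\epsilon)-C\epsilon\sqrt k\}.\tag{12}$$
This holds for bounded $\epsilon$ with the plus sign, and for $\epsilon\le1/2$ with the minus sign.

For Theorem 3.2, take $\Sigma=I$ and $q=P(U_m\ge1+\epsilon)$. The sample variances are independent. The required accuracy therefore forces $(1-q)^p\ge1-\delta$, and so $pq\le2\delta$. By (12),
$$m\Lambda(\epsilon)+C\epsilon\sqrt m+C\ge\log(p/\delta).$$
Since $\epsilon^2\le C\Lambda(\epsilon)$ for bounded $\epsilon$, it follows that $m\Lambda(\epsilon)\ge(1-o(1))\log(p/\delta)$.

For Theorem 3.3, draw the variances independently and uniformly from $\{1,(1+\epsilon)/(1-\epsilon)\}$. An estimate with relative error below $\epsilon$ identifies which value occurred. The Bayes test for one gene thresholds its mean square. According as its threshold is below or above $1+\epsilon$, its error probability is at least half the first or half the second probability in
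$$q=\tfrac12\min\{P(U_n\ge1+\epsilon),\,P(U_n\le1-\epsilon)\}.$$
The posterior is a product, so no procedure identifies all $p$ variances with probability above $(1-q)^p$. Again $pq\le2\delta$. The conclusion follows from (12), because $\Lambda(\pm\epsilon)\sim\epsilon^2/4$. $\square$

## 4. TWO EXAMPLES

### 4.1. *Bounded data that need the factor $p^2$*

Let $Y_j=S\omega_j$, where the $\omega_j$ are independent fair signs. The scale $S$ is independent of the signs, common to the genes on an array, and uniform on $\{0,\sqrt2\}$. Then $\Sigma=I$ and $|Y_j|\le\sqrt2$. Moreover $\operatorname{Var}(Y_iY_j)\le2$ for all $i,j$, exactly as for standardized normal data. Nevertheless, if $p\to\infty$ and $n/\log p\to\infty$, then
$$D\ge(\sqrt8-o_P(1))\sqrt{\log p/n}.\tag{13}$$

To see this, condition on the scales, of which $N=(\frac12+o_P(1))n$ are nonzero. For $i<j$, the sum $\sum_kY_{ki}Y_{kj}$ is twice a sum of $N$ fair signs, and these sums are pairwise independent. By the moderate deviation estimate for the binomial law, each exceeds $\sqrt{\gamma n\log p}$ with probability $p^{-\gamma/4+o(1)}$. For $\gamma<8$ the expected number of exceedances diverges. By Chebyshev's inequality, at least one occurs with probability tending to one. Centering changes the sample covariances by only $O_P(\log p/n)$, which proves (13).

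Now calibrate a band $\widehat\Sigma_{ij}\pm\hat c\,\hat\sigma_i\hat\sigma_j$ by the normal parametric bootstrap, at any fixed level. Theorem 3.1, applied conditionally on the data, gives $\hat c\le(2+o(1))\sqrt{\log p/n}$. Here $\max_j|\hat\sigma_j-1|\to0$ in probability. By (13), the simultaneous coverage tends to zero.

### 4.2. *Independence is not exactly least favourable*

Theorem 3.1 cannot be strengthened to an exact analogue of Šidák's inequality. Take two standard normal genes with correlation $\rho=0.1$, and let $(G_{ij})$ be the normal limit of $\sqrt n(\widehat\Sigma-\Sigma)$. Let $A_{ij}=\{|G_{ij}|>z\}$, with $z\to\infty$.

The half-sum of $G_{11}$ and $G_{22}$ has the law of $G_{12}$. It is independent of the half-difference, whose variance $1-\rho^2$ is positive and smaller. Hence $P(A_{11}\cap A_{22})=o(P(A_{12}))$.

Next, $A_{11}\cap A_{12}$ forces one of $G_{11}/2\pm G_{12}$ to exceed $3z/2$ in absolute value. Their variances are at most $1.71$, so this event also has probability $o(P(A_{12}))$. The same holds for $A_{22}\cap A_{12}$.

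Thus $P(\bigcup A_{ij})=2P(A_{11})+(1+o(1))P(A_{12})$. Under independence $P(A_{11})$ is unchanged, while $P(A_{12})$ is of smaller order. For a large fixed $z$ and all large $n$, the probability $P(\sqrt nD>z)$ is therefore strictly larger at $\rho=0.1$ than at $\rho=0$.

## 5. DISCUSSION

For normal data and a fixed confidence level, the pairwise union bound overstates the worst-case sample size for uniform covariance estimation by a factor that tends to exactly two. To first order, the remaining cost is that of the $p$ variances, whatever the dependence among the genes.

The result has three limitations. The constant $C_\eta$ comes from a compactness argument, so Theorem 3.2 does not certify a numerical sample size for a given study. Optimality among all estimators is proved only as $\epsilon\to0$, and for fixed $\epsilon$ the formula describes the sample covariance matrix. Finally, the bounds concern the whole matrix, and a particular subset rule may need fewer arrays.
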